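# Deterministic equivalents for the risks of convex regularized regression with a variance profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Dabo and Male derived deterministic equivalents for the training and predictive risks of ridge regression when the predictors have a variance profile. We extend their theorem from ridge regression to every convex loss with a Lipschitz derivative, combined with any separable strongly convex penalty, smooth or not. The equivalents come from a system of $2(n+p)$ equations, which we show to have a unique solution for every profile. The signal may be deterministic, the profile may be sparse and unbounded, and the predictors need only satisfy Lindeberg's condition, which is necessary already for ridge regression. The error bounds are non-asymptotic. We also treat the predictive risk for non-smooth Lipschitz losses and, for profiles bounded above and below, the Lasso. The proofs rest on monotonicity and on a leave-one-out integration by parts formula that involves no derivatives.

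## 1. Introduction

When the number $p$ of predictors is comparable to the sample size $n$, the risk of a regression estimator concentrates around a value that fixed-dimensional theory does not predict. For independent and identically distributed (iid) data, this value is known for a broad class of convex procedures and is computed from a few scalar equations [BM12, DM16, EK18, TAH18]. When each entry of the design has its own variance, such formulas have been obtained for ridge regression [BHX23, BDM24], where the estimator is linear in the responses. This paper deals with nonlinear estimators.

We consider the linear model
$$Y_n=X_n\beta_*+\varepsilon ,$$
where $X_n\in\mathbb R^{n\times p}$ has independent centered entries with variances $\gamma_{ij}^2$. The matrix $(\gamma_{ij}^2)$ is the *variance profile*. Put $A=X_n/\sqrt n$, $s_{ij}=\gamma_{ij}^2/n$ and $\beta=\sqrt n\,\beta_*$. We estimate $\beta_*$ by $\hat\vartheta/\sqrt n$, where
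$$\hat\vartheta\in\operatorname*{arg\,min}_{\vartheta\in\mathbb R^p}\ \sum_{i=1}^n\ell\big((Y_n-A\vartheta)_i\big)+\sum_{j=1}^p\Big(f(\vartheta_j)+\frac\lambda2\vartheta_j^2\Big).\tag{1.1}$$
Unless stated otherwise, $\lambda>0$, the loss $\ell$ is convex with a Lipschitz derivative, and $f:\mathbb R\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Ridge regression is the case $\ell(t)=t^2/2$, $f=0$. The elastic net, penalized Huber regression, and sign or box constraints are also covered.

A test point is centered, with covariance $\widetilde S_p=\operatorname{diag}(\tilde\gamma_j^2)$, and has independent centered noise of variance $\sigma^2$. The predictive and training risks are
$$\hat r^{test}=\sigma^2+\frac1n\sum_{j=1}^p\tilde\gamma_j^2(\hat\vartheta_j-\beta_j)^2,\qquad \hat r^{train}=\frac2n\sum_{i=1}^n\ell\big((Y_n-A\hat\vartheta)_i\big).$$
For ridge regression, the risks studied in [BDM24] are the conditional expectations of these quantities given $X_n$.

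We index observations by $i\in I_1$ and features by $j\in I_2$, with $I_1$ and $I_2$ disjoint. The letters $k,l$ range over $I_1\cup I_2$, and $N=n+p$. Let $S$ be the symmetric $N\times N$ matrix with $S_{ij}=S_{ji}=s_{ij}$ and zero diagonal blocks. Set $m_i=\varepsilon_i$, $m_j=\beta_j$ and $\nu_k=1+|m_k|$. In the following assumptions, $K\ge1$ is a constant.

**Assumption 1.1.** The variables $m_k$ are independent, and independent of $X_n$. They may be deterministic. Moreover, $\sum_k\mathbb E\nu_k^2\le KN$ and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal T_n(M)=0,\qquad\text{where}\quad \mathcal T_n(M)=\frac1N\sum_k\mathbb E[\nu_k^2\mathbf 1_{\nu_k>M}].$$

**Assumption 1.2.** For every $\delta>0$,
$$\mathcal L_n(\delta)=\frac1N\sum_{i,j}\mathbb E[A_{ij}^2\mathbf 1_{|A_{ij}|>\delta}]\longrightarrow0 .$$

**Assumption 1.3.** We have $p\le Kn$, $\max_j\tilde\gamma_j^2\le K$ and $\max_k\sum_lS_{kl}\le K$. Moreover, $s_*=\max(1/N,\max_{i,j}s_{ij})\to0$.

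### 1.1 Main contributions

Our main result, Theorem 3.2, gives deterministic equivalents of both risks of (1.1). It improves the main theorem of [BDM24], recalled below as Theorem 2.1, in four respects.

1. **The estimator.** Ridge regression is replaced by the whole class (1.1). The linear equations behind the ridge formulas become a nonlinear system whose size grows with $n$. We prove that it has a unique solution, with stability estimates that do not depend on the dimension.
2. **The data.** The random effect hypothesis is removed, and the moment of order greater than four is replaced by Lindeberg's condition.
3. **The profile.** A bounded profile is replaced by one with bounded row and column averages and $\max\gamma_{ij}^2=o(n)$. This allows bands whose width diverges arbitrarily slowly, for which $\|A\|_{op}$ need not stay bounded.
4. **The error.** The bounds are non-asymptotic. For light-tailed data, the error on the predictive risk is $O(s_*^{1/4})$ up to logarithms, however large $n$ is compared with $1/s_*$.

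Corollary 3.1 recovers the almost sure statement of [BDM24] under these weaker conditions on the design. Corollary 3.2 covers quantile regression, and Theorem 3.3 covers the Lasso without a ridge term.

### 1.2 Organisation of the paper

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Related works

### 2.1 High-dimensional convex regression for iid data

The risk of ridge regression under random effects is computed in [DW18]. Nonlinear estimators have been analysed by approximate message passing (AMP) [BM12, DM16], by Gaussian min-max comparison [TAH18, MM21], and by leave-one-out arguments [EK18, Bel26]. Han and Shen [HS23] prove universality for independent entries with a common variance, using more than six moments for robust regression. Non-Gaussian samples from a single population are treated in [ZLTL26].

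We follow El Karoui [EK18] in removing both observations and features. The idea of viewing the limiting equations as a problem in a Hilbert space appears, for iid data, in [BK23].

### 2.2 Regression for independent but non-identically distributed data

Bao, Han and Xu [BHX23] develop AMP for Gaussian matrices with a bounded profile and obtain the distribution of the ridge estimator. They anticipate similar formulas for other regularized least squares estimators, but prove only the ridge case. Theorems 3.1 and 3.3 supply such formulas.

Han [Han24] proves that convex estimators behave alike under light-tailed designs with the same bounded profile, and gives a state evolution for first order methods. That work explicitly bypasses the existence, uniqueness and stability of the mean-field equations for the minimizer. Louart [Lou26] proves a central limit theorem for smooth, uniformly convex losses with non-identically distributed data. The min-max method has been extended to finitely many groups of observations [ABG+24].

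For ridge regression, later work treats random features [DB25], quantitative bounds under four moments [SD26], and vanishing penalties for Gaussian profiles with zeros [HYLA26]. We know of no earlier fixed-point formula for the risks of (1.1) under a general profile, even with Gaussian entries.

### 2.3 Variance profiles in random matrix theory

By [HLN07, Theorem 2.4], there are unique Stieltjes transforms $T_j,\widetilde T_i$ of probability measures on $\mathbb R^+$ such that
$$T_j(z)=\frac{-1}{z\big(1+\sum_is_{ij}\widetilde T_i(z)\big)},\qquad \widetilde T_i(z)=\frac{-1}{z\big(1+\sum_js_{ij}T_j(z)\big)}.\tag{2.1}$$
Write $T,\widetilde T$ for the corresponding diagonal matrices at $z=-\lambda$, and $T',\widetilde T'$ for their derivatives in $z$ at that point.

**Theorem 2.1** ([BDM24, Theorem 3.2]). *Let $X_{ij}=\gamma_{ij}Z_{ij}$, where the $Z_{ij}$ are iid and standardized, with a finite moment of order greater than four. Suppose that $\gamma_{ij}$ and $\tilde\gamma_j$ are uniformly bounded and that $p/n\to c_*\in(0,\infty)$. Let $\beta_*,\varepsilon,X_n$ be independent, with $\beta_*$ and $\varepsilon$ centered and of covariances $\alpha^2I_p/p$ and $\sigma^2I_n$. Then, for ridge regression, $\mathbb E[\hat r^{\bullet}\mid X_n]-r^\bullet\to0$ almost surely for $\bullet\in\{test,train\}$, where*
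$$\begin{aligned}r^{test}&=\sigma^2+\frac{\sigma^2}n\operatorname{Tr}[\widetilde S_pT]+\lambda\Big(\frac{\lambda\alpha^2}p-\frac{\sigma^2}n\Big)\operatorname{Tr}[\widetilde S_pT'],\\ r^{train}&=\frac{\lambda^2\alpha^2}p\operatorname{Tr}[\widetilde T-\lambda\widetilde T']+\frac{\lambda^2\sigma^2}n\operatorname{Tr}[\widetilde T'].\end{aligned}\tag{2.2}$$

For spectral statistics, Lindeberg's condition is classical [Gir01]. AMP with a sparse profile was studied by Hachem [Hac23], with an application to Lotka–Volterra equilibria.

## 3. Main results

### 3.1 A fixed-point system

Let $Z$ be a standard Gaussian variable independent of the $m_k$. Given $\tau,a\in[0,\infty)^N$, let $E_i$ be the solution of $E_i+a_i\ell'(E_i)=\varepsilon_i+\tau_iZ$, and put
$$U_i=\ell'(E_i),\qquad U_j=\operatorname*{arg\,min}_{t\in\mathbb R}\Big\{f(\beta_j+t)+\frac\lambda2(\beta_j+t)^2+\frac{a_j}2t^2-\tau_jZt\Big\}.\tag{3.1}$$
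The variable $E_i$ models the $i$-th residual, and $U_j$ models $\hat\vartheta_j-\beta_j$. The system is
$$\tau_k^2=\sum_lS_{kl}\,\mathbb EU_l^2,\qquad a_k=\sum_lS_{kl}\chi_l,\qquad\text{where}\quad\chi_l=\frac{\mathbb E[ZU_l]}{\tau_l},\tag{3.2}$$
with $\chi_l=0$ if $\tau_l=0$.

**Proposition 3.1.** *For every variance profile and all square-integrable $m_k$, the system (3.2) has a unique solution $(\tau,a)$.*

From now on, $E_i$ and $U_k$ refer to this solution.

### 3.2 Deterministic equivalents for the coordinates of the estimator

Define $u\in\mathbb R^N$ by $u_i=\ell'((Y_n-A\hat\vartheta)_i)$ and $u_j=\hat\vartheta_j-\beta_j$. Call functions $\Phi_k:\mathbb R\to\mathbb R$ *admissible* if $\Phi_k$ is determined by $m_k$ and
$$|\Phi_k(0)|\le\nu_k^2,\qquad|\Phi_k(t)-\Phi_k(t')|\le(\nu_k+|t|+|t'|)\,|t-t'| .$$

**Theorem 3.1.** *Under Assumptions 1.1 and 1.3, there are $C,\delta_0>0$, depending only on $K,\lambda,\ell,f$, with the following property. Let $M\ge1$ and $\sqrt{s_*}\le\delta\le\delta_0$ satisfy*
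$$\mathcal E:=\mathcal T_n(M)+M^8\log^9(1/\delta)\,\big(\delta+\delta^{-2}\mathcal L_n(\delta)\big)\le1 .$$
*Then, for all admissible $\Phi_k$,*
$$\mathbb E\Big|\frac1N\sum_k\big(\Phi_k(u_k)-\mathbb E\Phi_k(U_k)\big)\Big|\le C\mathcal E^{1/2}.$$

This theorem plays the role that the equivalent of the diagonal of the resolvent plays in [BDM24].

### 3.3 Deterministic equivalents of the risks for $\lambda>0$

Define
$$r^{test}=\sigma^2+\frac1n\sum_j\tilde\gamma_j^2\,\mathbb EU_j^2,\qquad r^{train}=\frac2n\sum_i\mathbb E\,\ell(E_i).\tag{3.3}$$

**Theorem 3.2.** *In the setting of Theorem 3.1,*
$$\mathbb E|\hat r^{test}-r^{test}|\le C\mathcal E^{1/2},\qquad\mathbb E|\hat r^{train}-r^{train}|\le C\mathcal E^{1/4}.$$
*For the square loss, the second exponent can be replaced by $1/2$. In particular, both errors tend to zero under Assumptions 1.1–1.3.*

Suppose, for example, that the $m_k$ and the standardized entries of $X_n$ are uniformly sub-exponential. Take $M=C'\log(1/s_*)$ and $\delta=M\sqrt{s_*}$ with $C'$ large. This gives
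$$\mathbb E|\hat r^{test}-r^{test}|=O\big(s_*^{1/4}\log^9(1/s_*)\big).$$

As another example, let the $\beta_j$ be iid and the $\varepsilon_i$ be iid. For the constant profile, uniqueness forces $\tau$ and $a$ to be constant on $I_1$ and on $I_2$. The same vectors solve (3.2) whenever $\sum_js_{ij}=p/n$ and $\sum_is_{ij}=1$. So these *quasi doubly stochastic* profiles give every estimator (1.1) the same asymptotic risks as iid data. This was observed for ridge regression in [BDM24].

**Corollary 3.1.** *Consider ridge regression under Assumption 1.3, with $p/n\to c_*\in(0,\infty)$ and $\beta_*,\varepsilon$ as in Theorem 2.1. If Assumption 1.2 holds, then so does the almost sure conclusion of Theorem 2.1. Conversely, if that conclusion holds for $\widetilde S_p=I_p$ and all $\lambda,\alpha,\sigma>0$, then Assumption 1.2 holds.*

The next corollary applies to the absolute and quantile losses. Let $\ell_\mu(t)=\min_s\{\ell(s)+(t-s)^2/(2\mu)\}$ be the Moreau envelope of $\ell$, and let $r_\mu^{test}$ be the equivalent (3.3) for the loss $\ell_\mu$.

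**Corollary 3.2.** *Let $\ell$ be convex and Lipschitz, but not necessarily differentiable. Under Assumptions 1.1–1.3, the limit $r^{test}=\lim_{\mu\downarrow0}r_\mu^{test}$ exists uniformly in $n$, and $\mathbb E|\hat r^{test}-r^{test}|\to0$.*

### 3.4 Deterministic equivalents of the risks for $\lambda=0$: the Lasso

Let $\ell(t)=t^2/2$ and $f(t)=\lambda_1|t|$ with $\lambda_1>0$. Writing $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\lambda_1)_+$, the definitions (3.1) become
$$U_i=E_i=\frac{\varepsilon_i+\tau_iZ}{1+a_i},\qquad\Theta_j:=\beta_j+U_j=\frac{\operatorname{soft}(a_j\beta_j+\tau_jZ)}{a_j+\lambda}.\tag{3.4}$$
These formulas make sense for $\lambda=0$ when $a_j>0$.

**Assumption 3.1.** We have $p/n\to c_*\in(0,\infty)$, $\gamma_{ij}^2\ge1/K$ and $\mathbb EX_{ij}^4\le K$. The $\varepsilon_i$ are centered with variance $\sigma^2>0$.

**Theorem 3.3.** *Let $\lambda=0$ and $\lambda_1>0$, and suppose that Assumptions 1.1, 1.3 and 3.1 hold. Then (3.2), with $U$ given by (3.4), has a unique solution with positive coordinates. For any choice of Lasso solution, $\hat r^{test}-r^{test}\to0$ and $\hat r^{train}-r^{train}\to0$ in probability.*

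## 4. Conclusion

Deterministic equivalents under a variance profile do not require an estimator that is linear in the responses. The optimality conditions of a convex problem form a monotone equation, the system (3.2) is monotone as well, and this is enough to compare their solutions. We do not claim that the exponents in Theorem 3.2 are optimal. Correlated features and the minimum norm interpolator are not treated here.

## Appendix

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$. In Sections A.1–A.3 they depend only on $K$.

### A.1 A monotone formulation and proof of Proposition 3.1

Set
$$\rho_i(t)=\ell'(\varepsilon_i+t),\qquad\rho_j(t)=\operatorname*{arg\,min}_x\Big\{f(x)+\frac\lambda2x^2-tx\Big\}-\beta_j,\qquad J=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}.$$
The matrix $J$ is antisymmetric, and $\mathbb EJ_{kl}^2=S_{kl}$. With $\rho$ acting coordinatewise, the optimality conditions of (1.1) and the definitions (3.1) read
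$$u=\rho(v),\quad v=Ju,\qquad\text{and}\qquad U_k=\rho_k(V_k),\quad V_k=\tau_kZ-a_kU_k.\tag{A.1}$$
The $i$-th residual is $\varepsilon_i+v_i$, and $E_i=\varepsilon_i+V_i$.

Each $\rho_k$ is nondecreasing and $L$-Lipschitz, where $L=\max(1,1/\lambda,\operatorname{Lip}\ell')$. Replace $\rho_k$ by $\rho_k(\cdot/L)$ and $J$ by $LJ$. This leaves $u$ and $U$ unchanged, multiplies $v,V,\tau,a,\delta$ by $L$, and changes $K$ by a constant factor. Until the end of the proof of Theorem 3.2, we may therefore assume that the $\rho_k$ are 1-Lipschitz. Then
$$(\rho_k(t)-\rho_k(t'))^2\le(\rho_k(t)-\rho_k(t'))(t-t').\tag{A.2}$$
Sections A.1–A.3 apply to any nondecreasing 1-Lipschitz functions $\rho_k$, determined by $m_k$, for which $b_k=\rho_k(0)$ is square integrable.

Let $\eta_k(h)$ be the unique solution $t$ of $t=\rho_k(h-a_kt)$. The function $\eta_k$ is nondecreasing and $(1+a_k)^{-1}$-Lipschitz, and $|\eta_k(0)|\le|b_k|$. Since $U_k=\eta_k(\tau_kZ)$, every solution of (3.2) satisfies $0\le\chi_k\le1$ and $a_k\le K$. For random vectors we write $\|U\|_{L^2}^2=\mathbb E\|U\|^2$.

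**Lemma A.1.** *Let $(U,V)$ and $(U',V')$ come from solutions of (3.2) for two families $\rho,\rho'$, with the same $S$ and $Z$.*

1. *$\mathbb E\langle U,V\rangle=0$ and $\mathbb E\langle U-U',V-V'\rangle\le0$.*
2. *$\|V-V'\|_{L^2}\le C\|U-U'\|_{L^2}$ and $\|U\|_{L^2}+\|V\|_{L^2}+\|\tau\|\le C\|b\|_{L^2}$.*
3. *If $|b_k|\le M$ for all $k$, then $\max_k\tau_k\le CM$.*

*Proof.* 1. By the symmetry of $S$, $\mathbb E\langle U,V\rangle=\sum_k\tau_k^2\chi_k-\sum_ka_k\mathbb EU_k^2=0$. Expanding the cross terms in the same way gives
$$\mathbb E\langle U-U',V-V'\rangle=-\sum_k(\chi_k+\chi_k')\Big(\tau_k\tau_k'-\sum_lS_{kl}\mathbb E[U_lU_l']\Big).$$
This is nonpositive by the Cauchy–Schwarz inequality. The argument uses only $\chi,\chi'\ge0$, so it also applies to (3.4) with $\lambda=0$.

2. The triangle inequality gives $\|\tau-\tau'\|\le\sqrt K\|U-U'\|_{L^2}$. Also,
$$\sum_k(a_k-a_k')^2\,\mathbb EU_k'^2\le K\sum_l\tau_l'^2(\chi_l-\chi_l')^2,\qquad\tau_l'|\chi_l-\chi_l'|\le|\mathbb EZ(U_l-U_l')|+|\tau_l-\tau_l'| .$$
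Since $V_k-V_k'=(\tau_k-\tau_k')Z-a_k(U_k-U_k')-(a_k-a_k')U_k'$, the first bound follows. By (A.2) and the independence of $Z$ and $b$,
$$\|U-b\|_{L^2}^2\le\mathbb E\langle U-b,V\rangle\le\mathbb E\langle U,V\rangle+K\|b\|_{L^2}\|U\|_{L^2}.\tag{A.3}$$
Together with part 1, this bounds $U$, and hence $\tau$ and $V$.

3. The Lipschitz bound on $\eta_l$ gives $\mathbb E(U_l-\eta_l(0))^2\le\tau_l^2\chi_l/(1+a_l)$. Let $Q=\max_l\tau_l^2/(1+a_l)$, attained at $k$. Then $\mathbb EU_l^2\le(1+\frac1{2K})Q\chi_l+CM^2$, so
$$Q(1+a_k)\le\Big(1+\frac1{2K}\Big)Qa_k+CM^2 .$$
Since $a_k\le K$, we obtain $Q\le CM^2$. ∎

*Proof of Proposition 3.1.* Two solutions satisfy $U=U'$, by (A.2) and Lemma A.1(1). The family $U$ determines $\tau$, $\chi$ and $a$, so the solution is unique.

For existence, fix $0<t<1<t'$. Given $(\tau,\chi)\in[t,t']^N\times[0,1]^N$, define $U$ from $\tau$ and $a=S\chi$. Replace $\tau_k$ by the projection of $(\sum_lS_{kl}\mathbb EU_l^2)^{1/2}$ on $[t,t']$, and $\chi_k$ by $\mathbb E[ZU_k]/\tau_k$. This continuous map has a fixed point by Brouwer's theorem.

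At a fixed point, $\tau_k^2\le t^2+\sum_lS_{kl}\mathbb EU_l^2$, so $\mathbb E\langle U,V\rangle\le Nt^2$. By (A.3), $\|U\|_{L^2}$ is bounded independently of $t$ and $t'$. The upper cutoff is therefore inactive for large $t'$. Letting $t\to0$ along a subsequence, we obtain $(\tau,\chi)$ with
$$\tau_k^2=\sum_lS_{kl}\mathbb EU_l^2,\qquad a=S\chi,\qquad\tau_k\chi_k=\mathbb E[ZU_k].\tag{A.4}$$
Finally, reset $\chi_k$ to zero wherever $\tau_k=0$. This changes $a_l$ only for indices with $U_l=0$. It therefore leaves $U$ unchanged and gives a solution of (3.2). ∎

### A.2 Leave-one-out estimates

In Sections A.2 and A.3 we assume that
$$|\rho_k|\le1\quad\text{and}\quad|J_{kl}|\le\delta\le1/3,\qquad\text{and we put}\quad\omega=\delta\log(1/\delta).\tag{A.5}$$
For every $z\in\mathbb R^N$, the equation $x=\rho(Jx+z)$ has a solution by Brouwer's theorem. By (A.2) and antisymmetry, solutions $x,x'$ corresponding to $z,z'$ satisfy
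$$\|x-x'\|^2\le\langle x-x',z-z'\rangle.\tag{A.6}$$
Thus the solution is unique and is a 1-Lipschitz function of $z$.

Let $g_k$ be the $k$-th row of $J$. Then $\mathbb E\|g_k\|^2\le K$ and $\operatorname{Var}\|g_k\|^2\le K\delta^2$. Introduce auxiliary independent standard Gaussian variables $\xi_k$. Let $\mathcal F_k$ be generated by all the underlying independent variables except $m_k$, $\xi_k$ and the entries of $g_k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We also use
$$\langle w,w'\rangle_k=\sum_lS_{kl}w_lw_l',\qquad|w|_k^2=\langle w,w\rangle_k .$$
Note that $|w|_k\le\delta\|w\|$ and $\sum_k|w|_k^2\le K\|w\|^2$.

Let $u^k(t)$ be the solution when $\rho_k$ is replaced by zero and $z=-tg_k$. The vector $u^k=u^k(0)$ is $\mathcal F_k$-measurable. Define $u^{kl}$ in the same way, with $z=0$ and both $\rho_k$ and $\rho_l$ replaced by zero. Put
$$h_k=\langle g_k,u^k\rangle,\qquad\psi_k(t)=\langle g_k,u^k-u^k(t)\rangle .$$
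By (A.6), $\psi_k$ is nondecreasing and $\|g_k\|^2$-Lipschitz, with $\psi_k(0)=0$. The vectors $u$ and $u^k(u_k)$ agree outside coordinate $k$. Hence
$$v_k=h_k-\psi_k(u_k),\qquad\|u-u^k\|\le1+\|g_k\|,\qquad\|u^k-u^{kl}\|\le1+\|g_l\|.\tag{A.7}$$
Write $\psi_k(u_k)=\theta u_k$ and $u_k=b_k+\theta'v_k$, with $0\le\theta\le\|g_k\|^2$ and $\theta'\ge0$. Then $(1+\theta\theta')v_k=h_k-\theta b_k$, so
$$|v_k|\le|h_k|+\|g_k\|^2|b_k|.\tag{A.8}$$

The next lemma replaces Gaussian integration by parts.

**Lemma A.2.** *Let $w$ be a bounded random vector and, for each $l$, let $w^l$ be a bounded $\mathcal F_l$-measurable vector. Then*
$$\Big|\mathbb E\langle w,v\rangle-\sum_k\mathbb E\big[w_kh_k-u_k\langle g_k,w^k\rangle\big]\Big|\le C\sqrt N\Big(\sum_{k,l}\mathbb E\big[J_{kl}^2(w_k-w_k^l)^2\big]\Big)^{1/2}.$$

*Proof.* By antisymmetry,
$$\sum_{k,l}J_{kl}(w_k-w_k^l)(u_l-u_l^k)=\langle w,v\rangle-\sum_kw_kh_k+\sum_lu_l\langle g_l,w^l\rangle+\sum_{k,l}J_{kl}w_k^lu_l^k .$$
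The last sum is centered, because $(w_k^l,u_l^k)$ is independent of $J_{kl}$. Apply the Cauchy–Schwarz inequality and (A.7) to the left side. ∎

**Lemma A.3.** *Let $H=\langle g_k,w\rangle+w_0\xi_k$ and $H'=\langle g_k,w'\rangle+w_0'\xi_k$, with deterministic coefficients bounded by $C$. Let $\tau^2=\mathbb EH^2$, and let $\phi$ be 1-Lipschitz. Then*
$$\mathbb E\phi(H)=\mathbb E\phi(\tau Z)+O(\omega),\qquad\mathbb E[\phi(H)H']=\mathbb E[HH']\,\mathbb E\phi'(\tau Z)+O(\omega),$$
*where $\mathbb E\phi'(\tau Z)$ is read as zero if $\tau=0$.*

*Proof.* Both formulas are exact when $g_k$ is Gaussian. Condition on $\xi_k$ and rescale so that $\|w\|_\infty\le1$. It suffices to show, for $x\in\mathbb R$, that making $g_k$ Gaussian changes $\mathbb E[\phi(\langle g_k,w\rangle)(x+\langle g_k,w'\rangle)]$ by $O((1+|x|)\omega)$.

Let $\phi_s=\mathbb E\phi(\cdot+sZ)$, so that $\|\phi_s^{(r)}\|_\infty\le Cs^{1-r}$ for $1\le r\le4$. Replacing $\phi$ by $\phi_\delta$ costs $O((1+|x|)\delta)$. Now replace the coordinates of $g_k$ by Gaussian ones, one at a time.

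At step $l$, put $s_l^2=\delta^2+\sum_{r<l}S_{kr}w_r^2$. Integrating out the coordinates already replaced leaves the following function of the $l$-th coordinate $t$:
$$G(t)=(W'+w_l't)\,\phi_{s_l}(W+w_lt)+\theta\,\phi_{s_l}'(W+w_lt).$$
Here $\theta=\sum_{r<l}S_{kr}w_rw_r'=O(s_l)$. The pair $(W,W')$ depends only on later coordinates, and $\mathbb E|W'|\le C(1+|x|)$. Therefore
$$|G'''(t)|\le Cw_l^2s_l^{-2}(1+|W'|+|t|).$$
By Taylor's formula, step $l$ costs at most $C(1+|x|)\delta(s_{l+1}^2-s_l^2)/s_l^2$. Since $s_{l+1}^2\le2s_l^2$, these ratios sum to $O(\log(1/\delta))$. ∎

**Lemma A.4.** *There is a nondecreasing 1-Lipschitz function $\hat\eta_k$, determined by $\mathcal F_k$ and $m_k$, such that $\mathbb E_k(u_k-\hat\eta_k(h_k))^2\le C\omega$.*

*Proof.* Condition on $\mathcal F_k$, and write $\psi(t;g)$ for $\psi_k(t)$ as a function of $g=g_k$. By (A.6), for $|t|\le1$,
$$|\psi(t;g)-\psi(t;g')|\le(\|g\|+\|g'\|)\,\|g-g'\|.\tag{A.9}$$
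Let $\bar\psi(t)$ be the smallest median of $\psi(t;g)$. It is nondecreasing, and it is continuous because $\|g\|$ is bounded.

Put $r=C_1\log(1/\delta)$ and $\mathcal B=\{g:|\|g\|^2-\mathbb E\|g\|^2|\le r\delta\}$. For $C_1$ large, Bernstein's inequality gives $\mathbb P(\mathcal B^c)\le\delta^3$. Fix $t$, and let $\mathcal A$ be either of the sets $\mathcal B\cap\{\psi(t;\cdot)\le\bar\psi(t)\}$ and $\mathcal B\cap\{\psi(t;\cdot)\ge\bar\psi(t)\}$. Then $\mathbb P(\mathcal A)\ge1/4$.

Talagrand's inequality for product measures [Tal95, Theorem 4.1.1] states that, outside an event of probability $e^{-r^2/4}/\mathbb P(\mathcal A)$,
$$\sup_{\|x\|=1}\ \inf_{g'\in\mathcal A}\ \sum_{l:\,g_l\ne g_l'}|x_l|<r .$$
Here $g_l$ denotes a coordinate of $g$. For such a $g\in\mathcal B$, choose $x_l$ proportional to $g_l^2$. We obtain $g'\in\mathcal A$ with
$$\sum_{l:\,g_l\ne g_l'}g_l^2\le r\delta\|g\|\le C\omega .$$
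Since $\|g'\|^2-\|g\|^2\le2r\delta$, the corresponding sum for $g'$ is also at most $C\omega$. Hence $\|g-g'\|^2\le C\omega$. Using (A.9) for both choices of $\mathcal A$, we get $|\psi(t;g)-\bar\psi(t)|\le C\sqrt\omega$ with probability at least $1-C\delta^3$.

Take a union bound over a grid of mesh $\delta$. Between grid points, use the monotonicity of both functions and the Lipschitz bound on $\psi$. This gives $\sup_{|t|\le1}|\psi_k(t)-\bar\psi(t)|\le C\sqrt\omega$ with probability at least $1-C\delta^2$.

Let $\hat\eta_k(h)$ be the solution $t$ of $t=\rho_k(h-\bar\psi(t))$. This function is nondecreasing, 1-Lipschitz and bounded by one. By (A.7), $u_k=\hat\eta_k(h_k+\bar\psi(u_k)-\psi_k(u_k))$, and the lemma follows. ∎

### A.3 Derivation of the deterministic equivalent in the bounded case

The conditional variance of $h_k$ is $|u^k|_k^2$, which is not yet known to be close to $\tau_k^2$. We therefore build a modification of $h_k$ whose conditional variance is exactly $\tau_k^2$.

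Fix $\Lambda=200K$. For $w\in\mathbb R^N$, put
$$\varphi=\min\Big(\frac{\Lambda|w|_k}{\tau_k},\frac\pi2\Big),\qquad\kappa_k(w)=\frac{\tau_k\sin\varphi}{|w|_k}\in[0,\Lambda],\qquad H_k(w)=\kappa_k(w)\langle g_k,w\rangle+\tau_k\cos\varphi\;\xi_k .$$
We take $\kappa_k(w)=0$ if $\tau_k|w|_k=0$, and $H_k(w)=0$ if $\tau_k=0$. For $\mathcal F_k$-measurable $w,w'$,
$$\mathbb E_kH_k(w)^2=\tau_k^2,\qquad\mathbb E_k\big(H_k(w)-H_k(w')\big)^2\le\Lambda^2|w-w'|_k^2.\tag{A.10}$$
To see the inequality, work in the geometry of $|\cdot|_k$. The coefficients of $H_k(w)$ are obtained by projecting $\Lambda w$ on the ball of radius $\pi\tau_k/2$ and then applying the exponential map of the sphere of radius $\tau_k$. Both maps are 1-Lipschitz.

Define $\kappa_k=\kappa_k(u^k)$ and
$$H_k=H_k(u^k),\qquad\tilde u_k=\eta_k(H_k),\qquad\tilde v_k=H_k-a_k\tilde u_k .$$
Then $\tilde u=\rho(\tilde v)$. For $k\ne l$, define $H_k^l,\tilde u_k^l,\tilde v_k^l$ in the same way from $u^{kl}$, and set them to zero for $k=l$. These variables are $\mathcal F_l$-measurable, since $u_l^{kl}=0$.

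The coefficient of $J_{kl}$ in $H_k-H_k^l$ is at most $\Lambda$ in absolute value. So (A.7) and (A.10) give, for $k\ne l$,
$$\mathbb E\big[(H_k-H_k^l)^2\mid J_{kl}\big]\le C\delta^2,\qquad\mathbb E|u-u^k|_k^2+\mathbb E|\tilde u-\tilde u^k|_k^2\le C\delta^2.\tag{A.11}$$

The next lemma is a second-moment form of fluctuation averaging, as used for local laws [EYY11].

**Lemma A.5.** *Let $\phi_k$ be determined by $m_k$, 1-Lipschitz and bounded by one. For every deterministic $x\in\mathbb R^N$,*
$$\mathbb E\Big|\sum_kx_k\big(\phi_k(H_k)-\mathbb E\phi_k(\tau_kZ)\big)\Big|\le C(\omega\|x\|_1+\|x\|).$$

*Proof.* Lemma A.3 gives $\mathbb E_k\phi_k(H_k)=\mathbb E\phi_k(\tau_kZ)+O(\omega)$. Put $\Delta_k=(1-\mathbb E_k)\phi_k(H_k)$ and $\Delta_k^l=(1-\mathbb E_k)\phi_k(H_k^l)$. Both are annihilated by $\mathbb E_k$, and $\Delta_k^l$ is $\mathcal F_l$-measurable. Thus, for $k\ne l$, (A.11) gives
$$\mathbb E[\Delta_k\Delta_l]=\mathbb E[(\Delta_k-\Delta_k^l)(\Delta_l-\Delta_l^k)]=O(\delta^2).$$
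Expanding $\mathbb E(\sum_kx_k\Delta_k)^2$ completes the proof. ∎

**Proposition A.1.** *Under (A.5),*
$$\mathbb E\|u-\tilde u\|^2+\sum_k\mathbb E(h_k-H_k)^2\le CN\omega,\qquad\mathbb E\|v-\tilde v\|^2\le CN\sqrt\omega .$$

*Proof.* **Step 1: expansion.** Let $\mathcal D=\mathbb E\|u-\tilde u\|^2$. By (A.2) and $\langle u,v\rangle=0$,
$$\mathcal D\le-\mathbb E\langle\tilde u,v\rangle-\mathbb E\langle u,\tilde v\rangle+\mathbb E\langle\tilde u,\tilde v\rangle .$$
By Lemmas A.3 and A.1(1), the last term is $\mathbb E\langle U,V\rangle+O(N\omega)=O(N\omega)$. To the first term we apply Lemma A.2 with $w=\tilde u$ and $w^l=\tilde u^l$. Its error is $O(N\delta)$ by (A.11). Put $d^k=\tilde u^k-\kappa_ku^k$. Since $u$ does not depend on $\xi_k$, we obtain
$$\mathcal D\le\sum_k\mathbb E\big[u_k\langle g_k,d^k\rangle\big]+\sum_k\mathbb E\big[a_ku_k\tilde u_k-\tilde u_kh_k\big]+CN\omega .$$

Let $\Gamma_k=\langle u^k,d^k\rangle_k$. Lemmas A.4 and A.3 give, for some $\mathcal F_k$-measurable $\hat\chi_k\in[0,1]$,
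$$\mathbb E_k\big[u_k\langle g_k,d^k\rangle\big]=\hat\chi_k\Gamma_k+O\big(\omega+\sqrt\omega\,|d^k|_k\big).$$
Lemma A.3 also gives $\mathbb E_k[\tilde u_kh_k]=\chi_k\kappa_k|u^k|_k^2+O(\omega)$. Finally, by $a=S\chi$ and (A.11),
$$\sum_ka_k\mathbb E[u_k\tilde u_k]=\sum_k\chi_k\mathbb E\langle u,\tilde u\rangle_k=\sum_k\chi_k\mathbb E\langle u^k,\tilde u^k\rangle_k+O(N\delta).$$
Altogether,
$$\mathcal D\le\sum_k\mathbb E\big[(\chi_k+\hat\chi_k)\Gamma_k+C\sqrt\omega\,|d^k|_k\big]+CN\omega.\tag{A.12}$$

**Step 2: $\Gamma_k$ is almost nonpositive.** Put
$$t_k=|u^k|_k,\qquad\tilde t_k=|\tilde u^k|_k,\qquad e_k=|u^k-\tilde u^k|_k,\qquad\zeta_k=|\tilde t_k^2-\tau_k^2| .$$
Apply Lemma A.5 with $x_l=S_{kl}$ and $\phi_l=\eta_l^2/2$. Together with (3.2) and (A.11), it gives $\mathbb E\zeta_k\le C\omega$. Moreover,
$$(t_k-\tau_k)^2\le2e_k^2+2\zeta_k,\qquad\sum_k\mathbb Ee_k^2\le3K\mathcal D+CN\delta^2 .$$

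If $t_k\ge\pi\tau_k/(2\Lambda)$, then $\kappa_kt_k=\tau_k$. Otherwise $t_k\le\tau_k/2$, and $t_k\tau_k\le(2\pi/\Lambda)(t_k-\tau_k)^2$. In both cases, the Cauchy–Schwarz inequality gives
$$\Gamma_k\le t_k\tilde t_k-\kappa_kt_k^2\le t_k(\tilde t_k-\tau_k)+\frac{2\pi}\Lambda(t_k-\tau_k)^2 .$$
Since $t_k|\tilde t_k-\tau_k|\le\zeta_k+|t_k-\tau_k|\sqrt{\zeta_k}$, it follows that
$$\Gamma_k\le\frac8\Lambda(t_k-\tau_k)^2+C\zeta_k\le\frac{16}\Lambda e_k^2+C\zeta_k .$$
The same two cases give
$$\mathbb E_k(h_k-H_k)^2\le9(t_k-\tau_k)^2,\qquad|d^k|_k\le e_k+3|t_k-\tau_k| .$$
In particular, the term $C\sqrt\omega|d^k|_k$ in (A.12) is at most $e_k^2/\Lambda+C(\zeta_k+\omega)$. Therefore
$$\mathcal D\le\frac{33}\Lambda\sum_k\mathbb Ee_k^2+CN\omega\le\frac{99}{200}\mathcal D+CN\omega .$$
This proves the first assertion. It also shows that $\sum_k\mathbb E|d^k|_k^2\le CN\omega$.

**Step 3: the vector $v$.** Write $[t]_R$ for the projection of $t$ on $[-R,R]$. Put $w_k=[v_k-\tilde v_k]_{2K}$. For $k\ne l$, put $w_k^l=[(Ju^l)_k-\tilde v_k^l]_{2K}$, and let $w_l^l=0$. Then $w^l$ is $\mathcal F_l$-measurable.

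Fix $l$, and let $D$ be the diagonal matrix with entries $D_k=J_{kl}$, or the one with entries $D_k=\sqrt{S_{kl}}$. For distinct $k,k'\ne l$, we have $\mathbb E[\langle g_k,g_{k'}\rangle^2\mid g_l]\le C\delta^2$ and $\mathbb E[\|g_k\|^4\mid g_l]\le C$. Hence
$$\mathbb E\|DJ\|_{op}^4\le\sum_{k,k'}\mathbb E\big[D_k^2D_{k'}^2\langle g_k,g_{k'}\rangle^2\big]\le C\delta^2 .$$
By (A.7), (A.11) and the Cauchy–Schwarz inequality, $\mathbb E\|D(w-w^l)\|^2\le C\delta$ for both choices of $D$.

Apply Lemma A.2, and use the first assertion to replace $(h_k,u_k)$ by $(H_k,\tilde u_k)$. Lemma A.3 then gives
$$\mathbb E\langle w,v\rangle=\sum_k\mathbb E\big[w_kH_k-\chi_k\langle\kappa_ku^k,w^k\rangle_k\big]+O(N\sqrt\omega).$$
Since $\kappa_ku^k=\tilde u^k-d^k$, we may replace $\langle\kappa_ku^k,w^k\rangle_k$ by $\langle\tilde u,w\rangle_k$ with an error of the same order. The sum then equals $\mathbb E\langle w,\tilde v\rangle$. Thus
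$$\mathbb E\|w\|^2\le\mathbb E\langle w,v-\tilde v\rangle\le CN\sqrt\omega .$$
Finally, (A.7) implies $|v_k-\tilde v_k|\le|w_k|+|h_k-H_k|+(\|g_k\|^2-K)_+$. This proves the second assertion. ∎

### A.4 Proof of the main results

*Proof of Theorem 3.1.* Here $|b_k|\le C\nu_k$, and we no longer assume (A.5). We keep the notation $\omega=\delta\log(1/\delta)$.

**Step 1: truncation.** Let $\mathcal L_{kl}=\mathbb E[J_{kl}^2\mathbf 1_{|J_{kl}|>\delta}]$. For $k<l$, put
$$J_{kl}'=-J_{lk}'=J_{kl}\mathbf 1_{|J_{kl}|\le\delta}-\mathbb E[J_{kl}\mathbf 1_{|J_{kl}|\le\delta}]+W_{kl}.$$
The $W_{kl}$ are new independent symmetric variables with values in $\{0,\pm\delta\}$, chosen so that $\mathbb EJ_{kl}'^2=S_{kl}$. This is possible because the missing variance is at most $\min(S_{kl},2\mathcal L_{kl})\le\delta^2$. We have $|J_{kl}'|\le3\delta$, $\mathbb E(J_{kl}-J_{kl}')^2\le3\mathcal L_{kl}$ and $\mathbb E|J_{kl}-J_{kl}'|\le4\mathcal L_{kl}/\delta$. Since $\sum_l\mathcal L_{kl}\le K$,
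$$\sum_k\mathbb E\Big(\sum_l|J_{kl}-J_{kl}'|\Big)^2\le CN\delta^{-2}\mathcal L_n(\delta).\tag{A.13}$$

Let $G_k=\mathbf 1_{\nu_k\le M}$ and $R=C_2M\log(1/\delta)$, with $C_2$ large enough that $KG_k|b_k|\le R/2$ and $R\ge M$. Note that $R^8\omega\le C\mathcal E$. Put
$$\rho_k'(t)=G_k\,\rho_k([t]_R),\qquad b_k^>=(1-G_k)b_k .$$
Then $|\rho_k'|\le2R$ and $\mathbb E\|b^>\|^2\le CN\mathcal E$.

Let $u',v',U',V',\tau'$ be associated with $(J',\rho')$, and let $h_k,H_k,\tilde u,\tilde v$ also refer to this pair. Sections A.2 and A.3 apply to the functions $\rho_k'(2R\,\cdot)/(2R)$. After rescaling, Proposition A.1 gives
$$\mathbb E\|u'-\tilde u\|^2+\sum_k\mathbb E(h_k-H_k)^2\le CNR^2\omega,\qquad\mathbb E\|v'-\tilde v\|^2\le CNR^2\sqrt\omega.\tag{A.14}$$

**Step 2: an approximate solution of the original equation.** Put
$$\check v_k=G_k[v_k']_R,\qquad\check u=\rho(\check v)=u'+b^> .$$
By (A.8) and (A.14),
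$$|v_k'|\le|H_k|+KG_k|b_k|+\varrho_k,\qquad\text{with}\quad\sum_k\mathbb E\varrho_k^2\le CNR^2\omega .$$
The variable $H_k$ is independent of $G_k$. Given $\mathcal F_k$, it is the sum of a Gaussian variable and independent centered variables bounded by $C\delta R$. Its variance is $\tau_k'^2\le CM^2$, by Lemma A.1(3). Bernstein's inequality therefore gives $\mathbb E(|H_k|-R/2)_+^2\le CR^2\delta$. Also $\mathbb E[(1-G_k)H_k^2]\le CM^2\,\mathbb P(\nu_k>M)$. Using Lemma A.1(2) for the second bound below, we get
$$\mathbb E\|v'-\check v\|^2\le CN\mathcal E,\qquad\mathbb E\|\check v\|^2+\mathbb E\|\check u\|^2\le CN .$$

Consider the defect
$$z=J\check u-\check v=Jb^>+(J-J')u'+(v'-\check v).$$
By independence, $\mathbb E\|Jb^>\|^2\le K\mathbb E\|b^>\|^2$. With (A.13) and $\|u'\|_\infty\le2R$, this gives $\mathbb E\|z\|^2\le CN\mathcal E$. Since $v-\check v=J(u-\check u)+z$, inequality (A.2) yields
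$$\|u-\check u\|^2\le\langle u-\check u,v-\check v\rangle=\langle u-\check u,z\rangle\le\|z\|^2.\tag{A.15}$$

**Step 3: the same comparison for the system.** Put $\check V_k=G_k[V_k']_R$ and $\check U=\rho(\check V)=U'+b^>$. The argument for (A.8) gives $|V_k'|\le\tau_k'|Z|+KG_k|b_k|$. As in Step 2, $\|V'-\check V\|_{L^2}^2\le CN\mathcal E$. By (A.2) and Lemma A.1,
$$\begin{aligned}\|U-\check U\|_{L^2}^2&\le\mathbb E\langle U-U',V-V'\rangle-\mathbb E\langle b^>,V-V'\rangle+\mathbb E\langle U-\check U,V'-\check V\rangle\\&\le C\|b^>\|_{L^2}\|U-U'\|_{L^2}+\|U-\check U\|_{L^2}\|V'-\check V\|_{L^2}.\end{aligned}$$
Using Lemma A.1(2) once more, we conclude that
$$\|U-\check U\|_{L^2}^2+\|V-\check V\|_{L^2}^2\le CN\mathcal E.\tag{A.16}$$

**Step 4: test functions.** Consider the sums of $\Phi_k$ evaluated at $\check u_k$, $\check v_k$, $\check U_k$ or $\check V_k$. In each of them, the indices with $G_k=0$ contribute at most $CN\mathcal T_n(M)$ in $L^1$.

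On $[-2R,2R]$, the function $G_k\Phi_k$ is $CR$-Lipschitz and bounded by $CR^2$. By (A.14), replacing $u'$ by $\tilde u$ costs $CNR^2\omega^{1/2}$, and replacing $v'$ by $\tilde v$ costs $CNR^2\omega^{1/4}$.

The pair $(\tilde u_k,\tilde v_k)$ is a Lipschitz function of $H_k$, and $(U_k',V_k')$ is the same function of $\tau_k'Z$. Lemma A.5 thus applies, with error $CR^2(N\omega+\sqrt N)\le CNR^2\omega$. Combining these bounds with (A.16) and the Cauchy–Schwarz inequality, we get
$$\mathbb E\Big|\sum_k\big(\Phi_k(\check u_k)-\mathbb E\Phi_k(U_k)\big)\Big|\le CN\mathcal E^{1/2},\qquad\mathbb E\Big|\sum_k\big(\Phi_k(\check v_k)-\mathbb E\Phi_k(V_k)\big)\Big|\le CN\mathcal E^{1/4}.\tag{A.17}$$
The first bound and (A.15) prove the theorem. ∎

*Proof of Theorem 3.2.* For the predictive risk, and for the training risk with the square loss, apply Theorem 3.1 to quadratic functions.

For a general loss, let $P_i(t)=L\,\ell(\varepsilon_i+t/L)$, where $L$ is the rescaling constant of Section A.1. This function is convex, has derivative $\rho_i$, and is admissible up to a constant factor. Let $w$ be $\check u$ with its coordinates in $I_2$ set to zero. By convexity and (A.15),
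$$0\le\sum_i\big(P_i(v_i)-P_i(\check v_i)\big)-\langle w,v-\check v\rangle\le\langle u-\check u,v-\check v\rangle\le\|z\|^2 .$$
The block form of $J$ gives $\|Jw\|\le\|J\check u\|\le\|\check v\|+\|z\|$. Hence
$$|\langle w,v-\check v\rangle|=|\langle w,z\rangle-\langle Jw,u-\check u\rangle|\le(\|\check u\|+\|\check v\|+\|z\|)\,\|z\| .$$
The bound on the training risk now follows from (A.17). For the last assertion, let $n\to\infty$, then $\delta\to0$, and then $M\to\infty$. ∎

We record one consequence for later use. We have $\|v-\check v\|\le(1+\|J\|_{op})\|z\|$. So if Assumptions 1.1–1.3 hold and $\|A\|_{op}$ is bounded in probability, (A.17) gives, for every bounded Lipschitz $\phi$,
$$\frac1n\sum_j\big(\phi(v_j)-\mathbb E\phi(V_j)\big)\to0\quad\text{in probability}.\tag{A.18}$$
We now return to the original scale of (A.1).

*Proof of Corollary 3.1.* **Sufficiency.** The ridge estimator is linear in $Y_n$, so the conditional risks depend on $\beta$ and $\varepsilon$ only through their first two moments. We may therefore take both vectors Gaussian, and then Assumption 1.1 holds. Put $\varsigma=\mathbb E\beta_j^2=n\alpha^2/p$. Here
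$$U_i=\frac{\varepsilon_i+\tau_iZ}{1+a_i},\qquad U_j=\frac{\tau_jZ-\lambda\beta_j}{\lambda+a_j}.$$
Set $\chi_i=\lambda\widetilde T_i(-\lambda)$, $\chi_j=T_j(-\lambda)$ and $a=S\chi$. By (2.1), $\chi_i=1/(1+a_i)$ and $\chi_j=1/(\lambda+a_j)$. To solve (A.4), it remains to find $q\ge0$ such that
$$q_i=\chi_i^2\big(x_1+(Sq)_i\big),\qquad q_j=\chi_j^2\big(x_2+(Sq)_j\big),\qquad\text{with }(x_1,x_2)=(\sigma^2,\lambda^2\varsigma),$$
and to set $\tau_k^2=(Sq)_k$.

The vector $\chi$ solves these linear equations for $(x_1,x_2)=(1,\lambda)$. By differentiation, $(\partial_\lambda\chi_i,-\partial_\lambda\chi_j)$ solves them for $(x_1,x_2)=(0,1)$. Taking a linear combination gives
$$q_i=\lambda^2\varsigma(\widetilde T_i-\lambda\widetilde T_i')+\lambda^2\sigma^2\widetilde T_i',\qquad q_j=\sigma^2(T_j-\lambda T_j')+\lambda^2\varsigma T_j' .$$
These numbers are nonnegative by the Stieltjes representation. Thus $\mathbb EU_k^2=q_k$, and (3.3) coincides with (2.2). By Theorem 3.2, $\mathbb E\hat r^\bullet-r^\bullet\to0$.

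Let $Q=(A^\top A+\lambda)^{-1}$ and $\widetilde Q=(AA^\top+\lambda)^{-1}$. Expanding the squares shows that the conditional risks are given by (2.2), with $T,T',\widetilde T,\widetilde T'$ replaced by $Q,Q^2,\widetilde Q,\widetilde Q^2$. Changing one row of $A$ changes each of these matrices by a matrix of rank at most four and bounded norm. Each risk therefore changes by $O(1/n)$. McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence.

**Necessity.** Taking $\alpha^2=c_*\sigma^2/\lambda$ shows that $p^{-1}\operatorname{Tr}[\mathbb EQ-T]\to0$ for every $\lambda>0$. Let $\mu_n$ be the expected spectral distribution of $A^\top A$, and let $\mu_n^\circ$ have Stieltjes transform $p^{-1}\sum_jT_j$.

By [AEK19, Theorem 2.1], the solution of $-1/x_k(z)=z+(Sx(z))_k$ in the upper half-plane consists of Stieltjes transforms of measures on $[-2\sqrt K,2\sqrt K]$. Since $x_j(z)=zT_j(z^2)$, the measure $\mu_n^\circ$ is supported in $[0,4K]$. Expanding (2.1) at infinity shows that its mean is $p^{-1}\sum_{i,j}s_{ij}$, which is also the mean of $\mu_n$.

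Along any subsequence on which $\mu_n^\circ$ converges weakly, $\mu_n$ has the same limit. Hence $\int(t-4K)_+\,d\mu_n\to0$. Jensen's inequality, applied to the diagonal entries of $A^\top A$, gives
$$\frac1p\sum_j\mathbb E\Big(\sum_iA_{ij}^2-4K\Big)_+\to0.\tag{A.19}$$

Suppose that Assumption 1.2 fails. Then, for some $c,\delta>0$ and along a subsequence, a fixed fraction of the columns satisfy $\sum_i\mathbb E[A_{ij}^2\mathbf 1_{|A_{ij}|>\delta}]\ge c$. Fix such a column. If the events $A_{ij}^2>8K$ account for at least $c/2$ of this sum, its term in (A.19) is at least $c/4$.

Otherwise $\sum_i\mathbb P(|A_{ij}|>\delta)\ge c/(16K)$, while each summand is at most $s_*/\delta^2\to0$. We can then split the rows into $\lceil(4K+1)/\delta^2\rceil$ groups, in each of which the sum of these probabilities is bounded below. With probability bounded below, every group contains an entry of modulus greater than $\delta$, and then $\sum_iA_{ij}^2\ge4K+1$. Both cases contradict (A.19). ∎

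*Proof of Corollary 3.2.* Use a superscript $\mu$ for the loss $\ell_\mu$, with $\ell_0=\ell$. The optimality conditions give $v^\mu=Ju^\mu$, with $u_i^\mu\in\partial\ell(\varepsilon_i+v_i^\mu-\mu u_i^\mu)$ and $|u_i^\mu|\le C$. By the monotonicity of subdifferentials,
$$(u_i^\mu-u_i^{\mu'})(v_i^\mu-v_i^{\mu'})\ge-C(\mu+\mu'),\qquad(u_j^\mu-u_j^{\mu'})(v_j^\mu-v_j^{\mu'})\ge\lambda(u_j^\mu-u_j^{\mu'})^2 .$$
The left sides sum to zero, so $\sum_j(u_j^\mu-u_j^{\mu'})^2\le Cn(\mu+\mu')$.

By Lemma A.1(1), the same bound holds for $\sum_j\mathbb E(U_j^\mu-U_j^{\mu'})^2$ when $\mu,\mu'>0$. Taking $\mu'=1$ bounds all second moments uniformly for $\mu\le1$. Thus $r_\mu^{test}$ converges at rate $C\sqrt\mu$, and $\mathbb E|\hat r_\mu^{test}-\hat r^{test}|\le C\sqrt\mu$. Apply Theorem 3.2 for fixed $\mu$, and then let $\mu\to0$. ∎

*Proof of Theorem 3.3.* We compare the Lasso with the elastic net for small $\lambda>0$. Theorem 3.2 applies to the latter, because Assumption 3.1 implies Assumption 1.2. As in [BM12, MM21], the key point is that fewer than $n$ coordinates are active or nearly active.

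**Step 1: bounds on the system.** Consider the solution for $0<\lambda\le1$, or any positive solution for $\lambda=0$. In the first case all $\tau_k$ are positive too, because $\sigma>0$. Put $\pi_j=\mathbb P(\Theta_j\ne0)$. Then $\chi_i=1/(1+a_i)$ and $\chi_j=\pi_j/(a_j+\lambda)$. The symmetry of $S$ gives
$$\sum_j\frac{a_j\pi_j}{a_j+\lambda}=\sum_i\frac{a_i}{1+a_i}.\tag{A.20}$$
We have $V_i=U_i-\varepsilon_i$, and $V_j$ is a subgradient of the penalty at $\Theta_j$. So the identity $\mathbb E\langle U,V\rangle=0$ implies
$$\frac12\sum_i\mathbb EU_i^2+\lambda_1\sum_j\mathbb E|\Theta_j|\le\frac{n\sigma^2}2+\sum_j\mathbb E\Big[\lambda_1|\beta_j|+\frac\lambda2\beta_j^2\Big]\le Cn.\tag{A.21}$$
Since $c/n\le s_{ij}\le C/n$, the $\tau_j$ are bounded and comparable to one another. All the $1+a_i$ are comparable to $\bar a=1+\max_ia_i$, and all the $a_j$ are comparable to $1/\bar a$.

Suppose that $\bar a$ exceeds a large constant. Then (A.20) gives $\sum_j\pi_j\ge n/2$. Since $\lambda_1^2\pi_j\le a_j^2\mathbb E\beta_j^2+\tau_j^2$, this forces $\tau_j\ge c$ for all $j$. By convexity and symmetry,
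$$\mathbb E|\Theta_j|\ge\frac{\mathbb E(\tau_j|Z|-\lambda_1)_+}{a_j+\lambda}\ge\frac c{1/\bar a+\lambda}.$$
In view of (A.21), there is thus a constant $\lambda_0>0$ such that $\bar a\le C$ for all $\lambda\le\lambda_0$.

It follows from (3.4) and (3.2) that $a_j,\tau_j\in[c,C]$. In turn, $\chi_j\ge c$, $\sum_j\mathbb E\Theta_j^2\le Cn$ and $a_i,\tau_i\in[c,C]$. After decreasing $\lambda_0$, (A.20) gives a constant $c_0>0$ such that
$$\sum_j\pi_j\le(1-2c_0)n.\tag{A.22}$$

**Step 2: the limit $\lambda\to0$.** By Step 1 and compactness, a positive solution exists for $\lambda=0$. For any such solution, Lemma A.1(1) and the monotonicity of $\partial f$ give
$$\sum_i\mathbb E(U_i^\lambda-U_i^0)^2\le\lambda\sum_j\mathbb E\big[\Theta_j^\lambda(\Theta_j^0-\Theta_j^\lambda)\big]\le\frac\lambda4\sum_j\mathbb E(\Theta_j^0)^2\le C\lambda n.\tag{A.23}$$
The $i$-th term on the left is at least $\sigma^2(\chi_i^\lambda-\chi_i^0)^2$. Hence $|a_j^\lambda-a_j^0|+|\tau_j^\lambda-\tau_j^0|\le C\sqrt\lambda$, and (3.4) yields $\|U^\lambda-U^0\|_{L^2}^2\le C\lambda n$. This proves uniqueness. It also shows that the equivalents for $\lambda$ and for $0$ differ by at most $C\sqrt\lambda$.

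**Step 3: restricted invertibility.** Latała's theorem [Lat05] bounds $\mathbb E\|A\|_{op}$ by a universal multiple of $\max_k(\sum_lS_{kl})^{1/2}+(\sum_{i,j}\mathbb EA_{ij}^4)^{1/4}$. For $B\ge1$, the event
$$\Omega=\{\|A\|_{op}\le B,\ \|\beta\|^2+\|\varepsilon\|^2\le Bn\}$$
therefore has probability at least $1-C/B$. Constants may now depend on $B$. We claim that on $\Omega$, outside an event of vanishing probability,
$$\|Aw\|\ge c\|w\|\quad\text{for all }w\text{ with at most }(1-c_0)n\text{ nonzero entries}.\tag{A.24}$$

We use the decomposition of the sphere from [RV08]. For a fixed unit vector $w$, the Paley–Zygmund and Hoeffding inequalities give $\mathbb P(\|Aw\|\le4c_1)\le e^{-c_1n}$ for some $c_1>0$. Let $d=\lfloor c_2n\rfloor$. The $d$-sparse unit vectors have a $(c_1/B)$-net of size at most $\binom pd(3B/c_1)^d$. For small $c_2$, a union bound shows that $\|Aw\|\ge2c_1$ for all unit vectors within distance $c_1/B$ of a $d$-sparse unit vector.

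For any other unit vector $w$, the part outside its $d$ largest coordinates has norm at least $c$ and entries at most $d^{-1/2}$. The Berry–Esseen theorem, applied to this part, gives $\mathbb P(|(X_nw)_i|\le t)\le Ct$ for $t\ge n^{-1/2}$. Hence
$$\mathbb P(\|Aw\|\le t)\le e^n\prod_i\mathbb Ee^{-(X_nw)_i^2/t^2}\le(Ct)^n .$$
Among these vectors, those with at most $(1-c_0)n$ nonzero entries have a $t/(2B)$-net of size at most $2^p(C/t)^{(1-c_0)n}$. A union bound with a small fixed $t$ proves (A.24).

**Step 4: comparison of the estimators.** Work on $\Omega$ and assume (A.24). Comparing the objective at $\hat\vartheta^0$ and at zero gives $\|\hat\vartheta^0\|_1\le Cn$ and $\|A\hat\vartheta^0\|^2\le Cn$. The part of $\hat\vartheta^0$ outside its $\lfloor(1-c_0)n\rfloor$ largest coordinates thus has norm at most $C\sqrt n$. By (A.24), $\|\hat\vartheta^0\|^2\le Cn$.

Put $w=\hat\vartheta^\lambda-\hat\vartheta^0$. The argument for (A.23), with antisymmetry in place of Lemma A.1, gives
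$$\|Aw\|^2\le C\lambda n,\qquad\text{and hence}\qquad\sum_j(v_j^\lambda-v_j^0)^2\le C\lambda n .$$
If $w_j\ne0$, then $\max(|v_j^\lambda|,|v_j^0|)\ge\lambda_1$. So either $|v_j^\lambda-v_j^0|>\lambda^{1/3}$ or $|v_j^\lambda|\ge\lambda_1-\lambda^{1/3}$. There are at most $C\lambda^{1/3}n$ indices of the first kind. By (A.18), the number of indices of the second kind is at most
$$\sum_j\mathbb P\big(|V_j^\lambda|\ge\lambda_1-2\lambda^{1/3}\big)+o_{\mathbb P}(n)\le\sum_j\pi_j+C\lambda^{1/3}n+o_{\mathbb P}(n).$$
The last inequality holds because, on $\{\Theta_j=0\}$, we have $V_j=a_j\beta_j+\tau_jZ\in[-\lambda_1,\lambda_1]$, and $a_j\beta_j+\tau_jZ$ has a bounded density.

By (A.22), for small $\lambda$ the vector $w$ has at most $(1-c_0)n$ nonzero entries, outside an event of vanishing probability. Then (A.24) gives $\|w\|^2\le C\lambda n$, so the risks of the two estimators differ by at most $C\sqrt\lambda$. Apply Theorem 3.2 to $\hat\vartheta^\lambda$ and use Step 2. Letting $n\to\infty$, then $\lambda\to0$, and then $B\to\infty$ completes the proof. ∎

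## References

- [ABG+24] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.
- [AEK19] O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261 (2019).
- [BDM24] J. Bigot, I.-M. Dabo, C. Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200.
- [Bel26] P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
- [BHX23] Z. Bao, Q. Han, X. Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911.
- [BK23] P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- [BM12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58 (2012).
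- [DB25] I.-M. Dabo, J. Bigot. High-dimensional ridge regression with random features for non-identically distributed data with a variance profile. arXiv:2504.03035.
- [DM16] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166 (2016).
- [DW18] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46 (2018).
- [EK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170 (2018).
- [EYY11] L. Erdős, H.-T. Yau, J. Yin. Universality for generalized Wigner matrices with Bernoulli distribution. *J. Comb.* 2 (2011).
- [Gir01] V. L. Girko. *Theory of Stochastic Canonical Equations.* Kluwer, 2001.
- [Hac23] W. Hachem. Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka–Volterra systems. arXiv:2302.09847.
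- [Han24] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- [HLN07] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17 (2007).
- [HS23] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51 (2023).
- [HYLA26] K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
- [Lat05] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133 (2005).
- [Lou26] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- [MM21] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49 (2021).
- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218 (2008).
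- [SD26] T. Stark, N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
- [TAH18] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64 (2018).
- [Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995).
- [ZLTL26] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
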